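# Pan-Private Estimation under Repeated Intrusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pan-private streaming algorithm protects every individual even when its memory is seized. The density estimator of Dwork, Naor, Pitassi, Rothblum and Yekhanin (2010) survives several announced intrusions, but its accuracy decays exponentially in their number. In this paper, we determine the true cost of repeated intrusions, by treating the stretches of the stream between them as the sites of a federated protocol. With $N$ individuals and privacy level $\epsilon$, the minimax risk for the density under $m$ intrusions is $\{\Theta(m/\epsilon)\}^m/\sqrt N$ while $(m/\epsilon)^m\le\sqrt N$. The growth then slows, and the number of intrusions compatible with constant accuracy is of order $(\log N/\log\log N)^2$. More generally, the risk of every symmetric statistic is governed by its best polynomial approximation at degree $\log N/(2\log\log N)$. The same rates hold under local pan-privacy, where the best published lower bound grows only as the square root of the number of intrusions.

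## 1 Introduction

A curator who publishes only differentially private (DP) statistics may still be forced to hand over its working memory. Dwork et al. (2010) introduced *pan-privacy* to cover this risk. Their basic problem is to estimate the *density* of a stream, the fraction of a population that appears in it. They solved it for one intrusion. They also handled several announced intrusions, such as subpoenas, by re-randomising the memory after each one, at a loss of accuracy that is exponential in their number. To our knowledge, it has remained open whether any such loss is necessary, and how many intrusions an accurate algorithm can survive.

We answer both questions using the federated differential privacy (FDP) framework of Li, Tian, Feng and Yu (2024). There, disjoint batches of data are processed in rounds. Each round is trusted with its own batch, but sees earlier batches only through the public transcript. An intrusion puts a single curator in just this position, since everything it still knows about the past has become public.

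The rest of this section sets out the model. General statistics are treated in Section 2, the density in Section 3, and two extensions in Section 4. All proofs are in the Appendices.

### 1.1 Streams with intrusions

A stream is a finite sequence of elements of $[N]=\{1,\dots,N\}$. It is cut by $m\ge1$ intrusions into $K=m+1$ *epochs* $D_1,\dots,D_K$. Let $x_{ik}=1$ if individual $i$ appears in $D_k$, and $x_{ik}=0$ otherwise. We call $x_i\in\{0,1\}^K$ the *attendance pattern* of $i$. Given $g:\{0,1\}^K\to[0,1]$, the goal is to estimate
$$
F_g=\frac1N\sum_{i=1}^N g(x_i).
$$
The density corresponds to $g=\mathrm{OR}$, and does not depend on when the intrusions occur. Other choices are natural when the memory is inspected on a schedule, for example the fraction of individuals seen on most days. We call $g$ *symmetric* if it depends only on $|x|=\sum_kx_k$.

### 1.2 Privacy framework

A streaming algorithm updates its state in one indivisible step per element, using fresh randomness. At the $k$-th intrusion its entire state $Z_k$ is revealed, and it is then told that this has happened. We write $Z_K$ for its final estimate. Two streams are *neighbours* if they agree, epoch by epoch, once all appearances of one individual are deleted. Throughout, $0<\epsilon\le1$.

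**Definition 1 (Pan-privacy).** An algorithm is $(\epsilon,\delta)$-pan-private against $m$ announced intrusions if $Z=(Z_1,\dots,Z_K)$ satisfies
$$
\mathbb P(Z\in S\mid D)\le e^\epsilon\,\mathbb P(Z\in S\mid D')+\delta \tag{1}
$$
for all neighbours $D,D'$ and all measurable $S$.

Our lower bounds hold for the following larger class.

**Definition 2 (User-level FDP protocol).** A user-level FDP protocol generates
$$
Z_k\sim Q_k(\,\cdot\mid D_k,Z_1,\dots,Z_{k-1}),\qquad k\in[K], \tag{2}
$$
on standard Borel spaces, in such a way that $(Z_1,\dots,Z_m)$ satisfies (1). Its estimate is $Z_K$.

**Remark 1.** Every pan-private algorithm is such a protocol, because $Z_{k-1}$ is its whole state. A protocol may also know the intrusion times in advance, and its final estimate need not be private. The structure (2) is that of Definition 1 in Li et al. (2024). The difference is that one individual may now belong to every batch, so one privacy budget must cover all rounds.

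### 1.3 Minimax risk under repeated intrusions

We study
$$
\mathcal R_m(g)=\inf\ \sup_D\ \mathbb E|Z_K-F_g|,
$$
where the infimum is over algorithms satisfying Definition 1. We write $\mathcal R_m$ for $\mathcal R_m(\mathrm{OR})$. This is non-decreasing in $m$ under either definition, since the first epoch may be left empty.

The answers involve
$$
\mathcal E_r(g)=\min_{\deg p\le r}\ \max_{x\in\{0,1\}^K}|g(x)-p(x)|\qquad\text{and}\qquad \rho=\frac{\log N}{2\log\log N},
$$
where $p$ ranges over real polynomials. Note that $\mathcal E_r(g)\le1/2$.

### 1.4 Contributions

For symmetric $g$ and $m=N^{o(1)}$, we show that $\mathcal R_m(g)$ lies between the approximation errors at degrees $(1\pm o(1))\rho$, up to an additive $o(1)$. For the density we obtain the finer results in Table 1, where
$$
J(t)=(1+t)\log(1+t)+(1-t)\log(1-t).
$$

| Number of intrusions | Minimax risk $\mathcal R_m$ |
|---|---|
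| $(m/\epsilon)^m\le\sqrt N$ | $\{\Theta(m/\epsilon)\}^m/\sqrt N$ |
| $(1+\Omega(1))\rho\le m\ll\rho^2$ | $\exp\{-(1+o(1))\,mJ(\rho/m)/2\}$ |
| $m\gg\rho^2$ | $1/2-o(1)$ |

*Table 1: Minimax risks established in Section 3. In the last two rows $\epsilon$ is fixed.*

An exponential loss, and even a factorial one, is therefore unavoidable at first. It does not continue. An algorithm whose error grows exponentially survives $O(\log N)$ intrusions, whereas the optimal number is of order $(\log N/\log\log N)^2$. Beyond that order, no algorithm improves asymptotically on the constant guess $1/2$.

The upper bounds use pure DP. The lower bounds allow approximate DP and arbitrary joint processing of individuals.

### 1.5 Related work

**Pan-privacy.** For one intrusion, Mir et al. (2011) and McGregor et al. (2010) gave lower bounds of order $N^{-1/2}$ for the density, the latter up to a logarithm and through two-party protocols. Dwork et al. (2010) also proved impossibility results for unannounced intrusions. When each individual contributes a single element, Amin et al. (2020) showed that pure pan-privacy against multiple unannounced intrusions amounts to sequentially interactive local DP. None of these results quantifies the cost of $m$ announced intrusions.

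The closest work is Feldman et al. (2025). In their *local* model, each individual has a device whose state is exposed at each of $T$ steps. They prove a lower bound of order $\sqrt{T/N}/\epsilon$ for the density, by reduction to randomised response. Combining their reduction with bounds for noisy population recovery (Polyanskiy et al., 2017; De et al., 2017) would show that constant accuracy needs $\exp\{\Omega(T^{1/3})\}$ devices. We show that the answer is $\exp\{\Theta(\sqrt T\log T)\}$, with or without locality.

**Federated privacy.** To prove their Theorem 4, Li et al. (2024) split the information in a transcript over rounds and then over records, building on Cai et al. (2024) and Xue et al. (2024). Each round obeys a sampling bound and a privacy bound, and they use the smaller one. We follow this plan. The new point is that, when individuals recur across batches, the two bounds can be multiplied.

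**Polynomial approximation.** Moment-matching priors are a standard tool for lower bounds (e.g. Cai and Low, 2011), and were used for private distinct counting by Chen et al. (2021). On the cube they are dual to approximate degree (Bogdanov et al., 2016). The order of $\log\mathcal E_r(\mathrm{OR})$ is known from Nisan and Szegedy (1994), Kahn et al. (1996) and Buhrman et al. (1999). We derive the explicit estimates we need from classical orthogonal polynomials.

### 1.6 Notation

For a signed measure $\psi$ on a finite set, write $\psi(g)=\sum_x\psi(x)g(x)$ and $\|\psi\|_1=\sum_x|\psi(x)|$. We say that $\psi$ *annihilates degree $r$* if $\psi(p)=0$ whenever $\deg p\le r$. The unit vectors are $e_1,\dots,e_K$, and $x_{<k}=(x_1,\dots,x_{k-1})$. Total variation distance is denoted by TV.

In asymptotic statements, $N\to\infty$, $\epsilon$ is fixed and $0\le\delta\le N^{-2}$. We often use that, for fixed $a,C>0$,
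$$
r=(a+o(1))\rho\quad\Longrightarrow\quad (Cr/\epsilon)^r=N^{a/2+o(1)}. \tag{3}
$$

## 2 Statistics of Attendance Patterns

### 2.1 Pan-private polynomial estimation

For $0<\xi\le1$, randomised response $\mathrm{RR}_\xi(b)$ flips the bit $b$ with probability $p_\xi=1/(1+e^\xi)$. If $Y\sim\mathrm{RR}_\xi(b)$, then $\tilde Y=(Y-p_\xi)/(1-2p_\xi)$ satisfies
$$
\mathbb E\tilde Y=b,\qquad \max\{|\tilde Y|,|1-\tilde Y|\}\le(1-e^{-\xi})^{-1}\le2/\xi. \tag{4}
$$

Let $g$ be symmetric and $1\le r\le K$. Averaging over permutations of the coordinates shows that $\mathcal E_r(g)$ is attained by a polynomial of the form
$$
p(x)=\sum_{l=0}^r b_l\binom{|x|}{l}\Big/\binom Kl. \tag{5}
$$
Algorithm 1 estimates $p$ without bias, while observing each individual in only $r$ epochs.

> **Algorithm 1** (Pan-private estimation of a symmetric statistic)
>
> **Input:** degree $r$, coefficients $b_0,\dots,b_r$, privacy parameter $\epsilon$.
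>
> 1. For each $i$, draw a uniformly random ordered list $k_{i1},\dots,k_{ir}$ of distinct epochs.
> 2. When epoch $k$ begins, create a cell $Y_{ij}\sim\mathrm{RR}_{\epsilon/r}(0)$ for every $(i,j)$ with $k_{ij}=k$.
> 3. Whenever $i$ appears during epoch $k_{ij}$, redraw $Y_{ij}\sim\mathrm{RR}_{\epsilon/r}(1)$.
>
> **Output:** $N^{-1}\sum_{i=1}^N\sum_{l=0}^r b_l\prod_{j\le l}\tilde Y_{ij}$.

**Theorem 1.** *Let $1\le r\le K$. Algorithm 1 is $(\epsilon,0)$-pan-private, and for symmetric $g$ it shows that*
$$
\mathcal R_m(g)\le\mathcal E_r(g)+\frac{(36r/\epsilon)^r}{\sqrt N}.
$$
*For arbitrary $g$, a variant achieves the same bound with $(9K/\epsilon)^r$ in place of $(36r/\epsilon)^r$.*

For symmetric $g$, the stochastic error does not depend on the number of intrusions. They enter only through the bias $\mathcal E_r(g)$.

### 2.2 Optimality and minimax lower bound

**Theorem 2.** *Let $g:\{0,1\}^K\to[0,1]$ be arbitrary, let $r\ge1$ be an integer, and put*
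$$
\Gamma=80K^{3/2}\sqrt N\,(11\epsilon/r)^r.
$$
*The worst-case risk $R$ of every user-level FDP protocol satisfies*
$$
R\ge\mathcal E_r(g)-\Gamma^{2/3}-\frac{30NK\delta}{\epsilon}-\frac1{2\sqrt N}. \tag{6}
$$
*If $\delta\le\epsilon/(240NK)$, then also*
$$
R\ge\frac{\mathcal E_r(g)}4\min\Big\{1,\frac1{6\Gamma}\Big\}-\frac1{2\sqrt N}. \tag{7}
$$

The proof perturbs the law of the patterns in a direction that annihilates degree $r$, and splits the effect on the transcript by round. Two bounds apply in round $k$.

- *(Privacy of the earlier rounds.)* Their log-likelihood ratio is a linear function of one individual's pattern, and privacy makes it $O(\epsilon)$. The perturbation removes the first $r$ terms of the exponential series, leaving $(O(\epsilon))^r/r!$.
- *(Sampling in the remaining rounds.)* Given the past, individuals are independent. Their effects on a bounded test therefore add up to order $\sqrt N$ instead of $N$.

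The product of these factors is the source of $\Gamma$. The privacy bound alone would only locate the critical degree between $\rho$ and $2\rho$.

**Corollary 3.** *Let $m=N^{o(1)}$ and fix $\eta\in(0,1)$. Uniformly over symmetric $g$,*
$$
\mathcal E_{(1+\eta)\rho}(g)-o(1)\ \le\ \mathcal R_m(g)\ \le\ \mathcal E_{(1-\eta)\rho}(g)+o(1).
$$
*For arbitrary $g$ the lower bound still holds. If $K\le(\log N)^A$ with $A\ge1$ fixed, the upper bound holds for arbitrary $g$ at degree $(1-\eta)\rho/A$.*

Different statistics thus tolerate very different numbers of intrusions. The parity of $|x|$ has $\mathcal E_r=1/2$ for $r<K$, so its risk jumps from $o(1)$ to $1/2-o(1)$ at $m\sim\rho$. The threshold $\mathbf 1\{|x|\ge t\}$, with $1\le t\le K/2$, needs degree of order $\sqrt{tK}$ for error $1/3$ (Paturi, 1992). Its risk therefore crosses $1/3$ when $tm$ is of order $\rho^2$.

## 3 Density Estimation

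### 3.1 Few intrusions

**Theorem 4.** *Suppose that $(m/\epsilon)^m\le\sqrt N$ and $0\le\delta\le\epsilon/(240NK)$. Then*
$$
\frac{10^{-5}}{\sqrt N}\Big(\frac m{66\epsilon}\Big)^m\ \le\ \mathcal R_m\ \le\ \frac3{\sqrt N}\Big(\frac{4m}\epsilon\Big)^m.
$$

For fixed $m$, the risk is of order $\epsilon^{-m}N^{-1/2}$, so each further intrusion costs a factor of order $1/\epsilon$. This contrasts with federated mean estimation on disjoint populations. There, splitting a fixed sample over $K$ sites inflates the privacy error by only $\sqrt K$, up to logarithms (Li et al., 2024).

### 3.2 Many intrusions

The estimator behind Theorem 4 is unbiased. For larger $m$, it is better to accept the bias of Algorithm 1.

**Theorem 5.** *(i) If $\limsup\rho/m<1$ and $m=o(\rho^2)$, then*
$$
\log(1/\mathcal R_m)=(1+o(1))\,\frac m2\,J\Big(\frac\rho m\Big).
$$
*(ii) If $m/\rho^2\to\infty$, then $\mathcal R_m\to1/2$.*

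Let $m^*(\alpha)$ be the largest $m$ with $\mathcal R_m\le\alpha$.

**Corollary 6.** *For fixed $\alpha\in(0,1/2)$, we have $m^*(\alpha)=\Theta\{(\log N/\log\log N)^2\}$. If $\alpha\to0$ and $\log(1/\alpha)=o(\rho)$, then*
$$
m^*(\alpha)=(1+o(1))\,\frac{(\log N)^2}{8(\log\log N)^2\log(1/\alpha)}.
$$

Equivalently, the population size needed for constant accuracy under $m$ intrusions is $\exp\{\Theta(\sqrt m\log m)\}$.

## 4 Extensions

### 4.1 Local pan-privacy

In the model of Feldman et al. (2025), each of $N$ devices receives one bit at each of $T$ steps, and updates its state using its own fresh randomness. Initial states may be coordinated with a server. The whole sequence of states of a device, including the initial one, must be $\epsilon$-DP with respect to any change of its $T$ bits. From reports computed from the final states, the server estimates the fraction of devices that saw a one.

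**Theorem 7.** *Theorems 4 and 5 hold, with $m=T$ and $\delta=0$, for the minimax risk in this model.*

On the scale of counts, this raises the lower bound $\sqrt{NT}/\epsilon$ of Feldman et al. (2025, Theorem 9) to $\sqrt N\{\Omega(T/\epsilon)\}^T$ in the range of Theorem 4, and to $(1/2-o(1))N$ when $T\gg\rho^2$. Both bounds are attained. Their bound also applies when each device sees at most one event, whereas ours uses repeated events.

### 4.2 Frequency statistics

Dwork et al. (2010) also consider cropped means, heavy hitters and incidence counts. After scaling, these have the form $N^{-1}\sum_iG(n_i)$, where $n_i$ is the total number of appearances of $i$ and $G$ is eventually constant. They all have the same threshold as the density.

**Theorem 8.** *Fix $G:\{0,1,\dots\}\to[0,1]$, and suppose that $G(n)=G_\infty$ for $n>t$ and $G(t)\ne G_\infty$. The minimax risk for $N^{-1}\sum_iG(n_i)$ under Definition 1 tends to zero if $m=o(\rho^2)$. It is at least $|G(t)-G_\infty|/2-o(1)$ if $m/\rho^2\to\infty$.*

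## 5 Conclusion

A curator whose memory is repeatedly exposed is subject to the limits of a federation. These limits allow it to average symmetric polynomials of degree up to about $\log N/(2\log\log N)$, and essentially nothing that such polynomials cannot approximate. Two questions remain. For statistics that are not symmetric, our upper and lower bounds on the degree differ. We have also not determined the exact constant in the base of the exponential in Theorem 4.

# Appendices

Appendices A, B and C contain the proofs for Sections 2, 3 and 4. Auxiliary results follow the proofs that use them.

## A Technical Details of Section 2

### A.1 Proofs of results in Section 2

#### A.1.1 Proof of Theorem 1

A cell is created after the intrusion that precedes its epoch, and is never changed once that epoch ends. Hence $Z$ is a function of the lists $(k_{ij})$ and the final values of the cells. Given the lists, these values are independent, with $Y_{ij}\sim\mathrm{RR}_{\epsilon/r}(x_{i,k_{ij}})$. Changing one individual affects $r$ cells, each by a likelihood ratio of at most $e^{\epsilon/r}$. This proves privacy.

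The summands $W_i=\sum_lb_l\prod_{j\le l}\tilde Y_{ij}$ are independent. Since
$$
\mathbb E\prod_{j\le l}\tilde Y_{ij}=\mathbb E\prod_{j\le l}x_{i,k_{ij}}=\binom{|x_i|}l\Big/\binom Kl,
$$
we have $\mathbb EW_i=p(x_i)$, and the bias is at most $\mathcal E_r(g)$. As $|p|\le3/2$ on the cube, Lemma 11 and (4) give
$$
|W_i|\le\tfrac32(r+1)6^r(2r/\epsilon)^r\le(36r/\epsilon)^r.
$$
The standard deviation of the output is at most this quantity divided by $\sqrt N$.

For arbitrary $g$, keep a cell $Y_{ik}$ for every individual and every epoch, with $\xi=\epsilon/K$. Let $W_i=p(\tilde Y_{i1},\dots,\tilde Y_{iK})$, where $p$ is a multilinear best approximation of degree at most $r$. Privacy and $\mathbb EW_i=p(x_i)$ follow as before.

By multilinearity, $|p|\le3/2$ on $[0,1]^K$. Thus $t\mapsto p\{\tfrac12\mathbf 1+t(Y_i-\tfrac12\mathbf 1)\}$ has degree at most $r$ and is bounded by $3/2$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, its modulus is at most $\frac32(2t)^r$ for $t\ge1$. It equals $W_i$ at $t=\coth(\xi/2)\le3K/\epsilon$, so $|W_i|\le(9K/\epsilon)^r$. ∎

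#### A.1.2 Proof of Theorem 2

We use only streams in which each epoch lists its attendees once, in increasing order. A stream is then a matrix in $\{0,1\}^{N\times K}$ whose $k$-th column is $D_k$. Matrices that differ in one row are neighbours.

We may assume $\mathcal E_r(g)>0$. By linear programming duality, there is a signed measure $\psi$ that annihilates degree $r$, with $\|\psi\|_1=1$ and $\psi(g)=\mathcal E_r(g)$. Let $\kappa$ be uniform on $\{0,e_1,\dots,e_K\}$. For $\lambda\in(0,1)$ and $\theta\in[-1,1]$, define the probability distribution
$$
\nu_\theta=\lambda\kappa+(1-\lambda)(|\psi|+\theta\psi).
$$
Let $M_\theta$ be the law of $Z$ when the rows are independent draws from $\nu_\theta$.

Let $f$ be a function of $Z$ with values in $[0,1]$. Write $f_i(x)$ for the mean of $f(Z)$ when row $i$ is set to $x$ and the other rows are drawn from $\nu_\theta$. The product rule gives
$$
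\frac{d}{d\theta}\int f\,dM_\theta=(1-\lambda)\sum_{i=1}^N\psi(f_i).
$$
We bound the right-hand side by Lemma 10 with $\beta=\lambda/(K+1)$, and integrate over $[-\theta,\theta]$. Since $(K-1)\sqrt{K+1}\le K^{3/2}$ and $\sqrt2\,\gamma\le80(11\epsilon/r)^r$, we obtain, for $\theta\in(0,1]$,
$$
\mathrm{TV}(M_\theta,M_{-\theta})\le\tau:=\theta\Big(\frac\Gamma{\sqrt\lambda}+\frac{60NK\delta}\epsilon\Big).
$$

The means $\nu_{\theta}(g)$ and $\nu_{-\theta}(g)$ differ by $2(1-\lambda)\theta\mathcal E_r(g)$. By Le Cam's two-point bound, under one of the two laws the expected distance from $Z_K$ to the corresponding mean is at least $(1-\lambda)\theta\mathcal E_r(g)(1-\tau)$. Under either law, $F_g$ has standard deviation at most $1/(2\sqrt N)$ about that mean. Therefore
$$
R\ge(1-\lambda)(1-\tau)\,\theta\,\mathcal E_r(g)-\frac1{2\sqrt N}.
$$

Inequality (6) is trivial if $\Gamma\ge1$. Otherwise take $\theta=1$ and $\lambda=\Gamma^{2/3}$, and use $\mathcal E_r(g)\le1/2$. For (7), take $\lambda=1/2$ and $\theta=\min\{1,1/(6\Gamma)\}$, which gives $\tau\le1/2$. ∎

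#### A.1.3 Proof of Corollary 3

Take $r=\lfloor(1+\eta)\rho\rfloor$ in (6). By (3), $\Gamma=N^{-\eta/2+o(1)}$, and the last two terms also vanish.

For symmetric $g$, take $r=\min\{K,\lfloor(1-\eta)\rho\rfloor\}$ in Theorem 1, noting that $\mathcal E_K(g)=0$. The stochastic term is at most $N^{-\eta/2+o(1)}$. For arbitrary $g$, take $r=\min\{K,\lfloor(1-\eta)\rho/A\rfloor\}$, for which $(9K/\epsilon)^r\le N^{(1-\eta)/2+o(1)}$. ∎

### A.2 Auxiliary results

In Lemmas 9 and 10, $r\ge1$ and $\gamma=e^4(4\epsilon)^r/r!$.

**Lemma 9.** *Let $(P_u)_{u\in\{0,1\}^n}$ be probability measures with densities $p_u(z)=\prod_{j=1}^nq_j(z,u_j)$, where $q_j\ge0$. Suppose that $P_u(S)\le e^\epsilon P_v(S)+\delta$ for all $u,v$ and $S$. Let $\phi$ annihilate degree $r-1$, with $\|\phi\|_1\le1$. Then, for every measurable $w$ with $|w|\le1$,*
$$
\Big|\sum_u\phi(u)\int w\,dP_u\Big|\le\gamma\int|w|\,dP_0+\frac{30\delta}\epsilon.
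$$

*Proof.* Put $\zeta=2\delta/\epsilon$. For $S=\{p_u>e^{2\epsilon}p_v\}$, the hypothesis gives $P_u(S)\le e^{-\epsilon}P_u(S)+\delta$. Hence
$$
P_v(S)\le P_u(S)\le\zeta. \tag{8}
$$
Let
$$
\mathcal G=\{p_0>0,\ e^{-2\epsilon}p_0\le p_{\mathbf 1}\le e^{2\epsilon}p_0\}.
$$
By (8), $P_0(\mathcal G^c)\le2\zeta$. Thus $P_u(\mathcal G^c)\le2e\zeta+\delta\le6\zeta$ for every $u$, and $\mathcal G^c$ contributes at most $6\zeta$ to the sum.

On $\mathcal G$, all the factors $q_j(z,0)$ and $q_j(z,1)$ are positive. So
$$
\ell_z(u)=\log\frac{p_u(z)}{p_0(z)}=\sum_ju_j\log\frac{q_j(z,1)}{q_j(z,0)}
$$
is linear in $u$. Writing $\bar u=\mathbf 1-u$, we obtain a form of the cut-and-paste identity (Bar-Yossef et al., 2004):
$$
\ell_z(u)+\ell_z(\bar u)=\ell_z(\mathbf 1)\in[-2\epsilon,2\epsilon]. \tag{9}
$$

Let $L(s)=\sum_{j\ge r}s^j/j!$. Since $\phi$ annihilates $\ell_z^j$ for $j<r$,
$$
\sum_u\phi(u)\int_{\mathcal G}w\,dP_u=\sum_u\phi(u)\int_{\mathcal G}w(z)\,L(\ell_z(u))\,dP_0(z).
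$$
We have $|L(s)|\le e^{|s|}\min\{1,|s|^r/r!\}$. For each $u$, split the last integral into three regions.

- Where $|\ell_z(u)|\le4\epsilon$, the contribution is at most $\gamma\int|w|\,dP_0$.
- Where $\ell_z(u)>4\epsilon$, we have $|L|\le p_u/p_0$. By (8), the contribution is at most $\zeta$.
- Where $\ell_z(u)<-4\epsilon$, (9) gives $\ell_z(\bar u)>2\epsilon$ and $|L|\le e^{-\ell_z(u)}\le e^2p_{\bar u}/p_0$. By (8), the contribution is at most $e^2\zeta$.

The claim follows since $\|\phi\|_1\le1$ and $6+1+e^2\le15$. ∎

**Lemma 10.** *Let $\nu$ be a distribution on $\{0,1\}^K$ with mass at least $\beta>0$ at each of $0,e_1,\dots,e_K$. Let $\psi$ annihilate degree $r$, with $\|\psi\|_1\le1$. Fix a user-level FDP protocol and a function $f(Z)\in[0,1]$. Let $f_i(x)$ be the mean of $f(Z)$ when row $i$ is $x$ and the other rows are independent draws from $\nu$. Then*
$$
\sum_{i=1}^N|\psi(f_i)|\le(K-1)\Big\{\gamma\sqrt{\frac N{2\beta}}+\frac{30N\delta}\epsilon\Big\}.
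$$

*Proof.* **Step 1: Splitting over rounds.** For $u\in\{0,1\}^{k-1}$, put
$$
d_{ik}(u)=f_i(u,1,0,\dots,0)-f_i(u,0,0,\dots,0),\qquad
\phi_k(u)=\psi\{x:x_{<k}=u,\ x_k=1\}.
$$
Telescoping gives $f_i(x)=f_i(0)+\sum_kx_kd_{ik}(x_{<k})$. Since $\psi$ annihilates constants and $x_1$,
$$
\psi(f_i)=\sum_{k=2}^K\phi_k(d_{ik}). \tag{10}
$$
Moreover, $\|\phi_k\|_1\le1$. Also $\phi_k$ annihilates degree $r-1$, because $\phi_k(p)=\psi\{x_kp(x_{<k})\}$.

**Step 2: The privacy bound.** Fix $k\ge2$. Draw all rows from $\nu$, and write row $j$ as $(U_j,V_j)$, where $U_j$ consists of its first $k-1$ entries.

Let $H(z,v)$ be the mean of $f(Z)$ when the protocol is continued from $Z_{<k}=z$ on the remaining columns $v$. By (2), it does not involve the earlier columns. Let $H_i(z,u_{-i},y)$ be the mean of $H(z,V)$ when $V_i=y$ and, independently for $j\ne i$, $V_j\sim\nu(\cdot\mid U_j=u_j)$. Put
$$
\Delta_i(z,u_{-i})=H_i\{z,u_{-i},(1,0,\dots,0)\}-H_i\{z,u_{-i},(0,\dots,0)\}\in[-1,1].
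$$
This function does not depend on $u_i$. If $P_{u,u_{-i}}$ denotes the law of $Z_{<k}$ when $U_i=u$ and $U_{-i}=u_{-i}$, then
$$
d_{ik}(u)=\mathbb E\int\Delta_i(z,U_{-i})\,dP_{u,U_{-i}}(z).
$$

For fixed $u_{-i}$, the family $(P_{u,u_{-i}})_u$ satisfies the hypotheses of Lemma 9. The privacy condition follows from Definition 2, since $k-1\le m$. For the product form, dominate each kernel $Q_j$ by its average over the $2^N$ possible columns. The density of $Z_{<k}$ is then a product of $k-1$ factors, and the $j$-th depends on $u$ only through its $j$-th entry.

Applying Lemma 9 and averaging over $U_{-i}$ gives
$$
|\phi_k(d_{ik})|\le\gamma\,\mathbb E\big(|\Delta_i|\ \big|\ U_i=0\big)+30\delta/\epsilon, \tag{11}
$$
where now $\Delta_i=\Delta_i(Z_{<k},U_{-i})$.

**Step 3: The sampling bound.** Condition on $(U,Z_{<k})$. The $V_j$ are then independent, with laws $\nu(\cdot\mid U_j)$, and $H_i(Z_{<k},U_{-i},V_i)$ is the conditional mean of $H(Z_{<k},V)$ given $V_i$. After centring, these $N$ conditional means are projections of $H$ onto mutually orthogonal subspaces. Hence
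$$
\sum_{i=1}^N\mathrm{Var}(H_i\mid U,Z_{<k})\le\mathrm{Var}(H\mid U,Z_{<k})\le\frac14.
$$

Let $\pi=\mathbb P(U_i=0)$. On $\{U_i=0\}$, each of the two values of $V_i$ in the definition of $\Delta_i$ has conditional probability at least $\beta/\pi$. On that event, the $i$-th variance is therefore at least $\beta\Delta_i^2/(2\pi)$. Taking expectations gives
$$
\sum_{i=1}^N\mathbb E(\Delta_i^2\mid U_i=0)\le\frac1{2\beta}.
$$
By the Cauchy–Schwarz inequality, $\sum_i\mathbb E(|\Delta_i|\mid U_i=0)\le\sqrt{N/(2\beta)}$. Summing (11) over $i$ and $k$, and using (10), completes the proof. ∎

The remaining estimates use the Hahn polynomials with both parameters zero (Koekoek et al., 2010, Section 9.5):
$$
h_k(j)=\sum_{l=0}^k(-1)^l\binom kl\binom{k+l}l\binom jl\Big/\binom Kl,\qquad 0\le k\le K.
$$
They have degree $k$, satisfy $h_k(0)=1$, and are orthogonal for counting measure on $\{0,\dots,K\}$, with
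$$
\|h_k\|_2^2=\frac{(K+k+1)!\,(K-k)!}{(2k+1)\,K!^2}.
$$
Put $a_k=K!^2/\{(K+k)!(K-k)!\}\le1$ for $0\le k\le K$, and $a_{K+1}=0$. Direct calculation gives
$$
\|h_k\|_2^{-2}=a_k-a_{k+1}=\frac{(2k+1)a_k}{K+k+1}\le\frac{2k+1}{K+1}. \tag{12}
$$

**Lemma 11.** *If $p$ has the form (5) and $|p|\le B$ on the cube, then $\sum_l|b_l|\le(r+1)6^rB$.*

*Proof.* Write $p(x)=\sum_{k\le r}c_kh_k(|x|)$. By orthogonality, $\sum_kc_k^2\|h_k\|_2^2\le(K+1)B^2$. The Cauchy–Schwarz inequality and (12) then give $\sum_k|c_k|\le(r+1)B$. In the basis used in (5), the absolute coefficients of $h_k$ sum to at most $\sum_l\binom kl2^{k+l}=6^k$. ∎

## B Technical Details of Section 3

### B.1 Proofs of results in Section 3

All lower bounds in this appendix are proved for user-level FDP protocols. Let $R$ be the worst-case risk of such a protocol for the density, and let $\delta\le\epsilon/(240NK)$. Lemma 12 gives $1/(2\sqrt N)\le14R$, so (7) yields
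$$
R\ge\frac{\mathcal E_r(\mathrm{OR})}{60}\min\Big\{1,\frac1{6\Gamma}\Big\}. \tag{13}
$$

#### B.1.1 Proof of Theorem 4

The measure $\psi(x)=-(-1)^{|x|}2^{-K}$ annihilates degree $m$ and has $\psi(\mathrm{OR})=2^{-K}$. Hence $\mathcal E_m(\mathrm{OR})\ge2^{-m-1}$. Take $r=m$ in (13). The assumption gives $\Gamma\ge1$, and $K^{3/2}\le3^m$. Thus
$$
R\ge\frac{2^{-m-1}}{360\,\Gamma}\ge\frac1{57600\sqrt N}\Big(\frac m{66\epsilon}\Big)^m.
$$

For the upper bound, keep a cell $Y_{ik}$ for every $i$ and every $k\le m$, as in Algorithm 1, with $\xi=\epsilon/(2m)$. After the last intrusion, record the bits $x_{iK}$ exactly. With $B=(4m/\epsilon)^m$, output
$$
1-\frac1N\sum_{i=1}^N(1-x_{iK})\prod_{k\le m}(1-\tilde Y_{ik})
$$
plus Laplace noise of scale $2B/(N\epsilon)$.

The cells are $\epsilon/2$-DP. By (4), each product is at most $B$ in modulus, so the output is $\epsilon/2$-DP given the cells. The estimator is unbiased, and its expected error is at most $B/\sqrt N+2B/(N\epsilon)$. This is at most $3B/\sqrt N$, because the assumption implies $\epsilon\sqrt N\ge1$. ∎

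#### B.1.2 Proof of Theorem 5

(i) The function $J(t)/t^2$ extends continuously to $[0,1]$, with values in $[1,2\log2]$. So $\Lambda=mJ(\rho/m)/2$ tends to infinity, and $\Lambda=O(\rho)=o(\log N)$. Fix $\eta\in(0,1)$ with $\limsup(1+\eta)\rho/m<1$.

Take $r=\lfloor(1-\eta)\rho\rfloor$. Theorem 1, Lemma 13(i) and (3) give
$$
\mathcal R_m\le\exp\{-KJ(r/K)/2\}+N^{-\eta/2+o(1)}.
$$
The second term is negligible, since the first is $N^{-o(1)}$.

Next take $r=\lceil(1+\eta)\rho\rceil$, so that $\Gamma\to0$ by (3). As $\sqrt K=o(\rho)$, (13) and Lemma 13(ii) give
$$
R\ge\frac1{120}\exp\Big\{-\frac K2J\Big(\frac{(1+\eta+o(1))\rho}K\Big)\Big\}.
$$
Divide the logarithms of both bounds by $\Lambda$, let $N\to\infty$, and then let $\eta\to0$. The claim follows from the uniform continuity of $J(t)/t^2$.

(ii) The constant estimate has risk $1/2$. For the lower bound we may assume $m\le\rho^3$, by monotonicity. Apply (6) with $r=\lceil2\rho\rceil$, and then Lemma 13(iii). ∎

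#### B.1.3 Proof of Corollary 6

By Theorem 5 and monotonicity, $\mathcal R_m\to0$ along every sequence with $m=o(\rho^2)$, and $\mathcal R_m\to1/2$ along every sequence with $m/\rho^2\to\infty$. This gives the first claim.

For the second, fix $\eta\in(0,1)$ and take $m=\lceil(1\pm\eta)\rho^2/\{2\log(1/\alpha)\}\rceil$. Then $\rho/m\to0$ and $m=o(\rho^2)$. Since $J(t)\sim t^2$ as $t\to0$, Theorem 5(i) gives $\log(1/\mathcal R_m)\sim\log(1/\alpha)/(1\pm\eta)$. Hence $m^*(\alpha)$ eventually lies between these two values of $m$. ∎

### B.2 Auxiliary results

The first lemma is a version of the known single-intrusion bound (McGregor et al., 2010; Mir et al., 2011). We prove it in the form needed here.

**Lemma 12.** *If $\delta\le1/20$, every user-level FDP protocol for the density has $R\ge1/(28\sqrt N)$.*

*Proof.* Let the first column $X$ and the last column $Y$ be independent and uniform, and let all other columns be zero. Draw $X'$ from the conditional law of $X$ given $Z_1$, using fresh randomness. By (2), $(X',Y,Z_K)$ has the same law as $(X,Y,Z_K)$. The triangle inequality gives
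$$
2NR\ge\mathbb E\Big|\sum_i(X_i-X_i')(1-Y_i)\Big|.
$$

Condition on $X$ and $X'$, and let $d$ be their Hamming distance. The sum is then a constant plus $S/2$, where $S$ is a sum of $d$ independent signs. By symmetry, its expected modulus is at least $\mathbb E|S|/2$. Since $\mathbb ES^2=d$ and $\mathbb ES^4\le3d^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{d/3}\ge d/\sqrt{3N}$.

Finally, $X_i'$ is a randomised function of $Z_1$. So (1) implies $\mathbb P(X_i'\ne X_i)\ge(1-\delta)/(1+e)\ge1/4$. Hence $\mathbb Ed\ge N/4$ and $R\ge1/(16\sqrt{3N})$. ∎

**Lemma 13.** *Let $0\le r<K$ and $s=\lceil\sqrt K\rceil$.*

*(i) $\mathcal E_r(\mathrm{OR})\le\exp\{-KJ(r/K)/2\}$.*

*(ii) If $r+s+2\le K$, then $\mathcal E_r(\mathrm{OR})\ge\frac12\exp[-KJ\{(r+s+2)/K\}/2]$.*

*(iii) If $r^2<K$, then $\mathcal E_r(\mathrm{OR})\ge\frac12-r^2/(K-r^2)$.*

*Proof.* By symmetrisation, $\mathcal E_r(\mathrm{OR})$ is the uniform distance on $\{0,\dots,K\}$ from $\iota(j)=\mathbf 1\{j=0\}$ to the univariate polynomials of degree at most $r$. Let $P$ attain this distance.

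Since $J'(t)=\log\{(1+t)/(1-t)\}$,
$$
\log(1/a_k)=\sum_{j=1}^k\log\frac{K+j}{K-j+1}=\sum_{j=1}^kJ'\Big(\frac{2j-1}{2K+1}\Big).
$$
The $j$-th argument lies between $(j-1)/K$ and $j/K$, and $J'$ is non-negative and increasing. Comparison with integrals gives
$$
KJ\Big(\frac{k-1}K\Big)\le\log(1/a_k)\le KJ\Big(\frac{k+1}K\Big), \tag{14}
$$
for $1\le k\le K$ on the left and $1\le k<K$ on the right.

By (12), the orthogonal projection of $\iota$ onto polynomials of degree at most $t$ is $\Pi_t=\sum_{k\le t}(a_k-a_{k+1})h_k$. Therefore
$$
\Pi_t(0)=\|\Pi_t\|_2^2=1-a_{t+1},\qquad(\iota-\Pi_t)(0)=\|\iota-\Pi_t\|_2^2=a_{t+1}.
$$

(i) We have $\mathcal E_r(\mathrm{OR})\le\|\iota-\Pi_r\|_2=\sqrt{a_{r+1}}$. Now apply (14).

(ii) The residual $\iota-\Pi_{r+s}$ is orthogonal to $\Pi_sP$. By the Cauchy–Schwarz inequality,
$$
a_{r+s+1}(1-a_{s+1})=\sum_{j=0}^K(\iota-\Pi_{r+s})(j)\,\Pi_s(j)\,(\iota-P)(j)\le\mathcal E_r(\mathrm{OR})\sqrt{a_{r+s+1}(1-a_{s+1})}.
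$$
By (14) and $J(t)\ge t^2$, we have $a_{s+1}\le e^{-1}$. So $\mathcal E_r(\mathrm{OR})\ge\frac12\sqrt{a_{r+s+1}}$, and (14) gives the claim.

(iii) We follow Nisan and Szegedy (1994). Let $B=\max_{[0,K]}|P'|$. At the integers $0,\dots,K$, the polynomial $P$ takes values in $[-1/2,3/2]$, so its range on $[0,K]$ has length at most $2+B$. Markov's inequality for polynomials gives $B\le r^2(2+B)/K$. Hence
$$
1-2\mathcal E_r(\mathrm{OR})\le P(0)-P(1)\le B\le\frac{2r^2}{K-r^2}.\qquad∎
$$

## C Technical Details of Section 4

### C.1 Proof of Theorem 7

Algorithm 1 treats individuals separately, so it can run on the devices. At step $k_{ij}$, device $i$ writes one randomised response to its current bit. Its whole sequence of states is a function of its list and its $r$ cells, and is therefore $\epsilon$-DP. Adding a dummy final step with bit zero gives the upper bounds of Theorem 5. For Theorem 4, use all $T$ steps with $\xi=\epsilon/T$. By (4), the estimate $1-N^{-1}\sum_i\prod_k(1-\tilde Y_{ik})$ has risk at most $(2T/\epsilon)^T/\sqrt N$.

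Conversely, we turn a local algorithm into a user-level FDP protocol with $m=T$. For $k\le T$, let $Z_k$ list all device states after step $k$. Include the initial states of the server and the devices in $Z_1$.

Initial states do not depend on the data, so each device remains $\epsilon$-DP conditionally on them. Given these states, the devices evolve independently. Hence $(Z_1,\dots,Z_T)$ satisfies (1) and (2), with $\delta=0$.

In epoch $T+1$, rerun every device with $x_{i,T+1}=1$ from its initial state on the stream $(1,0,\dots,0)$, and then apply the server's estimator. The result is distributed as the local algorithm's output on a data set whose fraction of non-zero streams is $F_{\mathrm{OR}}$. The protocol's risk is thus at most that of the local algorithm. Definition 2 does not require this last step to be private, so the lower bounds of Appendix B apply. ∎

### C.2 Proof of Theorem 8

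For the lower bound, give the algorithm $t$ copies of every individual before the stream starts. This preserves pan-privacy, and the statistic becomes
$$
G_\infty+\{G(t)-G_\infty\}(1-F_{\mathrm{OR}}).
$$
The claim follows from Theorem 5(ii).

For the upper bound, fix $\alpha>0$. There is a continuous function on $[0,1]$ that takes the value $G(n)$ at $2^{-n}$ for every $n$. By the Weierstrass theorem, there are $L\ge1$ and $c_0,\dots,c_L$ with
$$
\sup_n\Big|G(n)-\sum_{j=0}^Lc_j2^{-jn}\Big|\le\alpha.
$$

For each $j\in[L]$, form a thinned stream by deleting each element independently with probability $2^{-j}$, without storing the coins. Individual $i$ is absent from it with probability $2^{-jn_i}$. So one minus its density estimates $N^{-1}\sum_i2^{-jn_i}$ with expected error at most $1/(2\sqrt N)$.

Run Algorithm 1 for the density on each thinned stream, with budget $\epsilon/L$. Under the natural coupling, thinned neighbours are still neighbours. The combined algorithm is therefore $(\epsilon,0)$-pan-private by composition. If $m=o(\rho^2)$, each of the $L$ errors tends to zero, by Theorem 5(i) and monotonicity. The linear combination with coefficients $c_j$ thus has risk at most $\alpha+o(1)$, and $\alpha$ was arbitrary. ∎
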